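\documentclass[notitlepage,11pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{sub}{Subroutine}
\newenvironment{subroutine}
 {\par\addvspace{\baselineskip}\hrule\begin{sub}}
 {\end{sub}\hrule\par\addvspace{\baselineskip}}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\tO}{\tilde{O}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Exact quantum algorithms for feedforward neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum algorithms for classical neural networks have so far paid for their speed with approximation. They compute a noisy version of the network, in a time that grows with the precision and with the norms of the weights. We show that a polynomial speedup is possible with no approximation at all. For any $\tau>0$, after polynomial-time classical preprocessing into quantum random access memory, every fixed-point feedforward network with $N$ neurons and $E$ edges can be evaluated, and backpropagated through, in time $\tO(N^{\tau}\sqrt{NE})$. With high probability, every bit of the result agrees with the classical computation. For a dense layer of width $n$ this takes time $\tO(n^{3/2+\tau})$, although $\Omega(n^2)$ quantum queries are necessary if the weights are stored explicitly. We also reproduce stochastic gradient descent exactly, from any initialization and for any number of iterations, in amortized time $\tO(n^{2-c})$ per layer and per mini-batch. An iteration is thus asymptotically cheaper than reading the weights once. Neither result makes an assumption on norms, ranks or tolerance to noise. The constant $c=10^{-6}$ is tiny and the tables are very large, so the results are theoretical.
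\end{abstract}

\maketitle

\section{Introduction}

The cost of a neural network is usually counted in edges. To evaluate the network on one input, or to carry out one step of backpropagation \cite{RHW}, the standard algorithms visit every weight. A fully connected layer with $n$ neurons has $n^2$ weights, yet only $O(n)$ numbers enter and leave it. It is natural to ask how much of this gap a quantum computer can close.

Allcock, Hsieh, Kerenidis and Zhang \cite{AHKZ} gave a first answer. They replaced the inner products in a network of $N$ neurons by quantum estimates of accuracy $\epsilon$. This gives evaluation in time $\tO(NR_e/\epsilon)$, and training on $T$ mini-batches of size $M$ in time $\tO((TM)^{1.5}NR/\epsilon)$, where $R_e$ and $R$ depend on the norms of vectors met during the computation. These bounds come with several conditions. The network must tolerate the noise, and it must be initialized with low rank. The overhead $\sqrt{TM}$ eventually outweighs the gain. The norm factors can be large: for weights of variance $1/n$ and activations of order one, $R_e$ is of order $\sqrt n$. Later algorithms for convolutional networks \cite{KLP}, for coherent inference \cite{Rattew} and for matrix--vector products \cite{CGW} are also approximate. They leave open whether a quantum computer can run the \emph{same} computation as the classical algorithm, on \emph{every} network, polynomially faster.

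There are three reasons to expect that it cannot. First, an exact sum determines a parity, and computing the parity of $n^2$ stored bits takes $n^2/2$ quantum queries \cite{BBCMW}. Chen, Gily\'en and de Wolf \cite{CGW} point out that lower bounds of this kind rule out a speedup for exact matrix--vector multiplication from the entries of the matrix. Second, the cost of quantum linear algebra grows with a norm of the matrix, and we wish to assume nothing about norms. Third, training changes every weight at every step, so whatever represents the weights must be kept up to date without being rewritten.

On the other hand, weights are used many times, so it can pay to store them in a form quite different from their entries. A recent theorem of OpenAI \cite{OpenAI}, solving the unitary synthesis problem of Aaronson and Kuperberg \cite{AK}, shows how much such a change can achieve: any $n\times n$ unitary can be applied in time polylogarithmic in $n$, given a suitable classical oracle. Berry, Rawat, Simon and Low \cite{BRSL} made the oracle explicit and far more efficient. It cannot be used directly here, since its table has quasi-polynomial size and its evaluator takes time $\tO(n^3)$ per entry.

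In this work we give exact quantum algorithms for training and evaluation. We compute each matrix--vector product modulo small primes. Modulo a small prime, \emph{every} integer matrix is congruent to one of spectral norm $\tO(\sqrt n)$, which removes the need for a norm assumption. We store that matrix in a table of polynomial size, using a variant of the recursion in \cite{OpenAI}. At this scale, recovering all $n$ integer outputs exactly takes only $\tO(n^{3/2})$ applications of the matrix. For training, we apply the construction to small blocks, combine it with rectangular matrix multiplication to process a mini-batch at once, and rebuild the tables only occasionally.

Several ingredients come from earlier work. The idea of reducing a unitary to one controlled use of smaller unitaries, placed between two encodings, is due to \cite{OpenAI}. Charging each gate only for the amplitude that reaches it, and converting that charge into running time, is the transducer method of Belovs, Jeffery and Yolcu \cite{BJY}. Our readout has the cost of the $\ell_\infty$ tomography of \cite{ACGN}, and uses iterative refinement as in \cite{CGW}. Keeping recent updates as a list of vectors is the implicit storage of \cite{AHKZ}, and merging such updates periodically is standard in dynamic algorithms \cite{Sankowski}. We prove the versions that we need.

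\section{Results}

We define fixed-point networks below. For now, one may think of an ordinary network whose numbers have $w$ bits and whose sums are accumulated without rounding. Our two main results are as follows.

\medskip\noindent
\textbf{Quantum Training:} [See Theorem \ref{thm:train}]
\emph{Any fixed-point network with $L$ layers of width at most $n$ can be trained for $T$ iterations, with mini-batches of size $M\le n^{1/5}$, in quantum time $\tO(Ln^{2.35}+TLn^{2-c})$, where $c=10^{-6}$. All predictions and the final weights are identical to those of the classical algorithm.}

\medskip\noindent
\textbf{Quantum Evaluation:} [See Theorem \ref{thm:eval}]
\emph{For every $\tau>0$, after polynomial-time preprocessing, any fixed-point feedforward network with $N$ neurons and $E$ edges, of any depth and topology, can be evaluated exactly in quantum time $\tO(N^{\tau}\sqrt{NE})$.}

\medskip
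Both algorithms succeed with probability at least $1-\gamma$. Throughout, $\tO$ hides factors polynomial in $w$ and $\log(NT/\gamma)$, and constants depending on $\tau$.

The standard classical algorithms take time $\tO(TMLn^2)$ and $\tO(E)$. Fast matrix multiplication lowers the first bound to $TLn^{2+o(1)}$ for these mini-batch sizes, which is essentially the cost of reading the weights once per iteration. Our training algorithm goes below that cost. Our evaluation time is essentially the geometric mean of the numbers of neurons and edges.

\subsection{Fixed-point feedforward neural networks}

We follow the notation of \cite{AHKZ}. Layer $l$ has $n_l\le n$ neurons, with pre-activations $z^l$ and activations $a^l$. The matrix $W^l$ connects layer $l-1$ to layer $l$. Biases are treated as weights from a constant neuron. After scaling by fixed powers of two, all quantities are integers, and we assume that they fit in $w$ bits throughout the computation.

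Iteration $t$ of training, on examples $(x^m,y^m)$ for $m\in[M]$, has three steps.
\begin{enumerate}
\item \textbf{Feedforward.} Set $a^{m,1}=x^m$. For $l=2,\dots,L$, set
\[
z^{m,l}=W^l a^{m,l-1},\qquad a^{m,l}=f_l(z^{m,l}).
\]
\item \textbf{Backpropagation.} Set $\delta^{m,L}=g_L(z^{m,L},y^m)$. For $l=L-1,\dots,2$, set
\[
\delta^{m,l}=g_l\bigl(z^{m,l},\,(W^{l+1})^{\mathsf T}\delta^{m,l+1}\bigr).
\]
\item \textbf{Update.} Set $u^{m,l}=h_{t,l}(\delta^{m,l})$ and
\[
W^l\leftarrow W^l-\sum_{m}u^{m,l}(a^{m,l-1})^{\mathsf T}.
\]
\end{enumerate}
In the usual case $f_l$ applies an activation function, $g_l$ multiplies by its derivative, and $h_{t,l}$ multiplies by the step size divided by $M$, each followed by rounding. We allow them to be \emph{any} maps on integer vectors that can be computed in time $\tO(n)$. They need not be continuous, and they may read a supplied string of random bits. Softmax, layer normalization, dropout and stochastic rounding are therefore included.

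We call an algorithm \emph{exact} if, with probability at least $1-\gamma$, it produces the same integers as these rules.

\subsection{Model of computation}

As in \cite{AHKZ}, a classical computer writes to a quantum random access memory (qRAM), which quantum circuits can read in superposition at polylogarithmic cost. The contents of the memory are always classical, and we count the time needed to compute and write them. Our circuits act on $\tO(1)$ qubits. A nonzero vector $x\in\mathbb R^n$ can be stored in time $\tO(n)$ so that the state $x/\norm x$ can be prepared in time $\tO(1)$ \cite{KP}. Norms of vectors are Euclidean, and norms of matrices are spectral.

\subsection{Quantum Training}

Everything in the three steps above is cheap except the products with $W^l$ and its transpose, and the update of $W^l$. We handle these with three ingredients. The first two are proved in the Methods section. In both, a randomized classical algorithm writes a table to qRAM, and the table is good with probability at least $1-\gamma$. Given a good table, a quantum algorithm answers any query correctly with probability at least $1-\gamma$.

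\medskip\textbf{Exact matrix--vector multiplication.} This takes the place of inner product estimation.

\begin{prop}\label{prop:emv}
For every $\tau>0$ there is a constant $\sigma$ with the following property. Let $W$ be an $n\times n$ matrix of $w$-bit integers with at most $dn$ nonzero entries, where $d\in[n]$. A table for $W$ can be built in time $\tO(n^{\sigma})$. From it, $Wx$ can be computed exactly, for any vector $x$ of $w$-bit integers, in time
\[
\tO\bigl(n^{1+\tau}\sqrt d\,\bigr).
\]
One may take $\tau=0.483$ and $\sigma=4106$.
\end{prop}

\textbf{Batched products with cheap tables.} A table of size $n^{\sigma}$ is too large to rebuild during training. Giving up most of the speedup makes the table affordable, and a whole mini-batch can then be processed at once.

\begin{prop}\label{prop:batch}
Let $c=10^{-6}$. A table for an $n\times n$ matrix $W$ of $w$-bit integers can be built in time $\tO(n^{2.35})$. From it, $WX$ can be computed exactly, for any matrix $X$ of $w$-bit integers with at most $n^{1/5}$ columns, in time $\tO(n^{2-c})$.
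\end{prop}

\textbf{Implicit storage of recent updates.} Pad all weight matrices to size $n\times n$. We keep an old copy $\overline W^l$ of the weights, with tables for it and for its transpose. The vectors $u^{m,l}$ and $a^{m,l-1}$ produced since that copy was made are the columns of two matrices $H^l$ and $A^l$. Thus $W^l=\overline W^l-H^l(A^l)^{\mathsf T}$, and
\begin{equation}\label{eq:lazy}
\begin{aligned}
W^lX&=\overline W^lX-H^l\bigl((A^l)^{\mathsf T}X\bigr),\\
(W^l)^{\mathsf T}X&=(\overline W^l)^{\mathsf T}X-A^l\bigl((H^l)^{\mathsf T}X\bigr).
\end{aligned}
\end{equation}
In each line, the first term is computed by Proposition \ref{prop:batch} and the second classically.

\begin{subroutine}\label{sub:train}(\textbf{Exact Quantum Training})

\noindent\textbf{Inputs:} initial weights; $T$ mini-batches of size $M$; failure probability $\gamma$.
\begin{enumerate}
\item For each $l$, set $\overline W^l=W^l$, build its two tables, and let $H^l,A^l$ be empty. Set $B=\lceil\sqrt n\,\rceil$.
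\item For $t=1$ to $T$ do:
\begin{enumerate}
\item Run feedforward on the mini-batch, using \eqref{eq:lazy} at each layer.
\item Run backpropagation on the mini-batch, using \eqref{eq:lazy} at each layer.
\item For all $m,l$, append $u^{m,l}$ to $H^l$ and $a^{m,l-1}$ to $A^l$.
\item If $B$ divides $t$, or $t=T$, then for each $l$ replace $\overline W^l$ by $\overline W^l-H^l(A^l)^{\mathsf T}$, empty $H^l$ and $A^l$, and rebuild the tables.
\end{enumerate}
\item Output the matrices $\overline W^l$.
\end{enumerate}
\end{subroutine}

\begin{thm}\label{thm:train}
For any initial weights, any $T$ and any $M\le n^{1/5}$, Subroutine \ref{sub:train} is exact and runs in time
\[
\tO\bigl(Ln^{2.35}+TLn^{2-c}\bigr),\qquad c=10^{-6}.
\]
This holds even if each mini-batch is chosen after the predictions on the previous one have been seen.
\end{thm}

\begin{proof}
There are $O(TL)$ table constructions and queries. Give each a failure probability equal to a small constant times $\gamma/(TL)$. By a union bound, all succeed with probability at least $1-\gamma$. In that case \eqref{eq:lazy} shows, by induction on $t$, that every vector computed equals its classical counterpart. A good table works for every query, so adaptivity does not matter.

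We bound the time for one layer. The quantum products cost $\tO(n^{2-c})$ per iteration. The matrices $H^l,A^l$ have at most $BM=O(n^{0.7})$ columns, so the classical terms in \eqref{eq:lazy} cost $\tO(nBM^2)=\tO(n^{1.9})$. The maps $f_l,g_l,h_{t,l}$ cost $\tO(nM)$.

By Coppersmith's theorem, stated in Section \ref{ss:batch}, an $n\times\lceil n^{1/4}\rceil$ matrix can be multiplied by an $\lceil n^{1/4}\rceil\times n$ matrix in time $\tO(n^{2.01})$. Merging the updates of $t'$ iterations in step 2(d) therefore costs
\[
\tO\bigl((1+t'Mn^{-1/4})\,n^{2.01}\bigr)=\tO(n^{2.01}+t'n^{1.96}).
\]
There are $O(1+T/B)$ merges and table constructions. Together they cost $\tO(n^{2.35}+Tn^{1.85}+Tn^{1.96})$. Summing over the layers gives the theorem.
\end{proof}

\subsection{Quantum Evaluation}

Once the weights are fixed, the tables are built only once and we can use the full strength of Proposition \ref{prop:emv}. We can also drop the layered structure.

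Let the network be any directed acyclic graph without isolated neurons, so that $N\le 2E$. Number the neurons so that all edges go forward. An input neuron holds its input value. Every other neuron $j$ computes
\[
z_j=\sum_{k<j}W_{jk}a_k,\qquad a_j=f_j(z_j),
\]
where $f_j$ takes time $\tO(1)$. Add dummy neurons to make their number a power of two. For a dyadic interval $I$ of neurons, with first half $I^-$ and second half $I^+$, let $W_I$ be the matrix of weights from $I^-$ to $I^+$.

\begin{subroutine}\label{sub:eval}(\textbf{Exact Quantum Evaluation})

\noindent\textbf{Inputs:} values of the input neurons; tables from Proposition \ref{prop:emv} for all the $W_I$.

\noindent Set $z=0$ and call $\mathrm{Solve}$ on the interval of all neurons, where $\mathrm{Solve}(I)$ is:
\begin{enumerate}
\item If $I=\{j\}$, set $a_j$ to its input value or to $f_j(z_j)$, as appropriate, and return.
\item Call $\mathrm{Solve}(I^-)$.
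\item Compute $W_Ia_{I^-}$ by Proposition \ref{prop:emv}, and add it to $z_{I^+}$.
\item Call $\mathrm{Solve}(I^+)$.
\end{enumerate}
\end{subroutine}

\begin{thm}\label{thm:eval}
For every $\tau>0$ there is a constant $\sigma'$ such that any fixed-point feedforward network with $N$ neurons and $E$ edges can be preprocessed classically in time $\tO(N^{\sigma'})$. After this, Subroutine \ref{sub:eval} computes all activations on any input exactly, in time
\[
\tO\bigl(N^{\tau}\sqrt{NE}\,\bigr).
\]
All backpropagated values $\delta_j$ can be computed exactly within the same bounds.
\end{thm}

\begin{proof}
There are $O(N)$ tables and queries, and we give each a failure probability of order $\gamma/N$. An edge from $k$ to $j$ belongs to exactly one $W_I$, namely that of the smallest dyadic interval containing both ends. Its contribution is added after $a_k$ has been set and before $a_j$ is set. Hence the activations are correct.

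Let $W_I$ have $n_I$ rows and $E_I$ nonzero entries. Proposition \ref{prop:emv}, with $d=\max\{1,\lceil E_I/n_I\rceil\}$, bounds the cost of step 3 by $\tO\bigl(N^\tau\sqrt{n_I(n_I+E_I)}\bigr)$. Over the intervals of one length, $\sum n_I\le N$ and $\sum E_I\le E$. The Cauchy--Schwarz inequality gives
\[
\sum_I\sqrt{n_I(n_I+E_I)}\le\sqrt{N(N+E)}=O\bigl(\sqrt{NE}\bigr).
\]
There are $O(\log N)$ lengths. Backpropagation is the same computation on the reversed graph, with transposed weights and with $g_j(z_j,\cdot)$ in place of $f_j$.
\end{proof}

This exponent carries over to training whenever the dense part of the weights is frozen. In low-rank adaptation \cite{LoRA}, each weight matrix has the form $W_0+PQ^{\mathsf T}$, and only the $n\times r$ matrices $P$ and $Q$ are trained.

\begin{cor}
For $r\le\sqrt n$, after polynomial-time preprocessing of the frozen weights, low-rank adaptation of a fixed-point network can be run exactly in time $\tO(Ln^{3/2+\tau})$ per example.
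\end{cor}

\begin{proof}
Use Proposition \ref{prop:emv} for the products with $W_0$ and $W_0^{\mathsf T}$. The products with $P$ and $Q$, and their updates, take classical time $\tO(nr)$ per layer.
\end{proof}

\section{Discussion}

We have shown that the quantum speedup for feedforward networks does not depend on their tolerance to noise. Since our algorithms return the classical answer, no separate study of accuracy or convergence is needed. We now comment on the scope and limits of the results.

\medskip\textbf{The weights must be re-encoded.} Consider one linear layer with weights $\pm1$, applied to the all-ones input. The sum of the outputs determines the parity of the number of negative weights. Exact evaluation from the entries therefore needs $n^2/2$ quantum queries \cite{BBCMW}. The same holds for the tree structure used in \cite{AHKZ,KP}, whose internal nodes do not depend on the signs. Our tables escape this bound because their entries are nonlinear functions of many weights.

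\medskip\textbf{Quantum vs.\ classical running times.} A single layer with step size zero solves the online matrix--vector multiplication (OMv) problem of \cite{HKNS}. The published classical algorithms that we know of save only a subpolynomial factor over $n^2$ per vector \cite{Williams,LW}. Grover search gives $\tO(n^{3/2})$ for Boolean OR--AND products, but it does not compute sums. A classical version of either theorem would refute the OMv conjecture. We do not present this as a proof of separation. Related conjectures have recently been refuted \cite{AV}, and a small polynomial saving could suffice to match Theorem \ref{thm:train}. Matching Theorem \ref{thm:eval} would require a classical exponent arbitrarily close to $3/2$.

\medskip\textbf{What is reproduced exactly.} We reproduce arithmetic in which sums and weight updates are accumulated without rounding, and all rounding takes place at the neurons. We do not reproduce the order-dependent rounding of a floating-point sum. Nor do we cover optimizers, such as Adam, that apply a nonlinear operation to every weight at every step.

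\medskip\textbf{Size of the exponents.} These algorithms are not practical. They assume cheap qRAM, and the degree $\sigma$ of the preprocessing is in the thousands and grows as $\tau\to0$. Because the tables must be rebuilt, the saving in training is only of order $(1/2-\tau)/\sigma$. We have not optimized these constants.

\medskip
We have also not reached the running time linear in $N$ that \cite{AHKZ} aimed for. It remains open whether exact evaluation can beat $\sqrt{NE}$, and whether exact training can reach it.

\section{Methods}

We use two standard facts about matrices.

\medskip\textbf{Cosine--sine (CS) decomposition \cite{PW}.} Suppose an isometry with $r$ columns is split into an upper part $V_1$ and a lower part $V_2$, each with at least $r$ rows. Then
\begin{equation}\label{eq:thin}
V_1=Y_1\cos\theta\,Q,\qquad V_2=Y_2\sin\theta\,Q,
\end{equation}
where $Y_1,Y_2$ are isometries, $Q$ is an $r\times r$ unitary, and $\theta$ is real and diagonal.

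Next, let $U$ be a unitary on $\CC^s\oplus\CC^r$ with $s\ge r$, and let $\iota:\CC^r\to\CC^s$ be the inclusion of the last $r$ coordinates. Then there are unitaries $P,Q$ on $\CC^s$, unitaries $P',Q'$ on $\CC^r$, and a real diagonal $\theta$ such that, with $\Theta=\iota\theta\iota^\dagger$,
\begin{equation}\label{eq:cs}
U=\begin{pmatrix}P&0\\0&P'\end{pmatrix}
\begin{pmatrix}\cos\Theta& i\,\iota\sin\theta\\ i\sin\theta\,\iota^\dagger&\cos\theta\end{pmatrix}
\begin{pmatrix}Q&0\\0&Q'\end{pmatrix}.
\end{equation}

\textbf{Matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}.} Let $Z_k$ be independent $n\times n$ random matrices with mean zero and $\norm{Z_k}\le b$. Suppose that $\sum_k\EE Z_kZ_k^\dagger$ and $\sum_k\EE Z_k^\dagger Z_k$ both have norm at most $\nu$. Then
\begin{equation}\label{eq:bern}
\Pr\Bigl[\,\Bigl\|\sum_kZ_k\Bigr\|\ge t\Bigr]\le 2n\exp\Bigl(-\frac{t^2/2}{\nu+bt/3}\Bigr).
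\end{equation}

\subsection{Meshes with small load}

A \emph{mesh} is a finite sequence of gates, each a unitary acting on one or two coordinates of a complex vector. We call the coordinates \emph{modes}. The \emph{size} of a mesh is its number of gates. When the mesh is run on a vector $\xi$, each gate acts on one or two entries of the current vector. The \emph{load} on $\xi$ is the sum, over all gates, of the squared norm of those entries.

A mesh \emph{realizes} an isometry $V$ if, started with any $\xi$ on its designated input modes and zero elsewhere, it ends with $V\xi$ on its designated output modes and zero elsewhere. The inverse mesh then takes $V\xi$ to $\xi$, with the same load.

\begin{lem}\label{lem:mesh}
Fix an integer $\kappa\ge16$, and put
\[
K=2^\kappa,\qquad \phi=1+\kappa(\kappa+3)\ln2,\qquad \tau_\kappa=\log_K\phi .
\]
Let $n$ be a power of $K$. For every $n\times n$ unitary there is a random mesh that always realizes it, has size at most $n^{K/\kappa+2}$, and has expected load at most $(2K+2)\,n^{\tau_\kappa}\norm\xi^2$ on each fixed $\xi$.
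\end{lem}

\begin{proof}
Say that an isometry \emph{costs} $(\Lambda,S)$ if it is realized by a random mesh of size at most $S$ whose expected load on each fixed $\xi$ is at most $\Lambda\norm\xi^2$. A $1\times1$ unitary costs $(1,1)$.

Suppose that every $r\times r$ unitary costs $(\Lambda,S)$, with $S\ge r$. We bound the cost in dimension $Kr$. Sub-meshes are sampled independently and use fresh auxiliary modes. Each realizes its map exactly, so the vector entering a sub-mesh is independent of the random choices inside it, and expected loads add.

\emph{Step 1: tall isometries.} We claim that every $kr\times r$ isometry costs
\begin{equation}\label{eq:iso}
\bigl((1+\lceil\log_2k\rceil)(\Lambda+1),\;3kS\bigr).
\end{equation}
For $k=1$ it is a unitary. For $k\ge2$, split it into $\lceil k/2\rceil r$ and $\lfloor k/2\rfloor r$ rows and use \eqref{eq:thin}. Apply $Q$. Then apply $r$ rotations, each involving one fresh mode, to obtain the pair $(\cos\theta\,Q\xi,\ \sin\theta\,Q\xi)$. Finally apply $Y_1$ and $Y_2$ recursively to the two parts.

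The recursion tree has $2k-1$ nodes on $1+\lceil\log_2k\rceil$ levels. Each node uses one $r\times r$ unitary, and each of the $k-1$ internal nodes also uses $r$ rotations. On any level, the squared norms of the vectors entering the nodes sum to at most $\norm\xi^2$. This proves \eqref{eq:iso}.

\emph{Step 2: removing one block.} We construct bounds $(\Lambda_k,S_k)$ on the cost of every $kr\times kr$ unitary, starting from $(\Lambda_1,S_1)=(\Lambda,S)$. Let $U$ be such a unitary, with $2\le k\le K$. Divide the coordinates into $k$ blocks of size $r$. Choose one block uniformly at random and relabel it as the last. Write $\xi=(x,x')$ and $U\xi=(y,y')$, where $x'$ and $y'$ lie in the chosen block. Then
\begin{equation}\label{eq:light}
\EE\norm{x'}^2=\EE\norm{y'}^2=\norm\xi^2/k.
\end{equation}
Take the decomposition \eqref{eq:cs} with $s=(k-1)r$, and define
\[
F_\pm=Pe^{\pm i\Theta}Q,\qquad V_{\rm in}=Q^\dagger\iota\,Q',\qquad V_{\rm out}=P\iota\,P'^\dagger .
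\]
The $F_\pm$ are $s\times s$ unitaries, and $V_{\rm in},V_{\rm out}$ are $s\times r$ isometries. Let $\mathsf H$ be the map $(p,q)\mapsto(p+q,\,p-q)/\sqrt2$ on $\CC^s\oplus\CC^s$. It consists of $s$ gates on disjoint pairs of modes, and
\[
\mathsf H\,(F_+\oplus F_-)\,\mathsf H=
\begin{pmatrix}P\cos\Theta\,Q& iP\sin\Theta\,Q\\ iP\sin\Theta\,Q& P\cos\Theta\,Q\end{pmatrix}.
\]
Since $\sin\Theta=\iota\sin\theta\,\iota^\dagger$ and $\cos\Theta\,\iota=\iota\cos\theta$, comparison with \eqref{eq:cs} gives
\[
\mathsf H\,(F_+\oplus F_-)\,\mathsf H\begin{pmatrix}x\\V_{\rm in}x'\end{pmatrix}
=\begin{pmatrix}P(\cos\Theta\,Qx+i\,\iota\sin\theta\,Q'x')\\ P\iota\,(i\sin\theta\,\iota^\dagger Qx+\cos\theta\,Q'x')\end{pmatrix}
=\begin{pmatrix}y\\V_{\rm out}y'\end{pmatrix}.
\]
So $U$ is realized by applying $V_{\rm in}$ to $x'$, then $\mathsf H$, then $F_+\oplus F_-$, then $\mathsf H$, and finally the inverse of a mesh for $V_{\rm out}$.

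The squared norms of the vectors entering $F_+$ and $F_-$ sum to $\norm\xi^2$. Having two unitaries therefore doubles the size but not the load. Each copy of $\mathsf H$ has load $\norm\xi^2$. Using \eqref{eq:iso} and \eqref{eq:light} for the two isometries, we may take
\[
\Lambda_k=\Lambda_{k-1}+2+\frac2k\,(1+\lceil\log_2k\rceil)(\Lambda+1),
\qquad S_k=2S_{k-1}+8KS .
\]

\emph{Step 3: solving the recurrences.} The sum of $1/k$ over $2^{j-1}<k\le2^j$ is at most $\ln2$. Hence
\[
\sum_{k=2}^K\frac2k(1+\lceil\log_2k\rceil)\le2\ln2\sum_{j=1}^\kappa(1+j)=\phi-1 .
\]
It follows that $\Lambda_K\le\phi\Lambda+\phi-1+2K$. As $\phi\ge2$, we obtain
\[
\Lambda_K+2K+1\le\phi\,(\Lambda+2K+1),
\qquad
S_K\le2^{K-1}(8K+1)S\le K^{K/\kappa+2}S .
\]
Applying these bounds $\log_Kn$ times proves the lemma.
\end{proof}

Note that $\tau_\kappa\to0$ as $\kappa\to\infty$. For $\kappa=16$ we have $\phi<212$, so $\tau_{16}<0.483$.

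\medskip\textbf{Finite precision.} Let $S=n^{K/\kappa+2}$. Sampling the mesh takes at most $S$ CS decompositions. Each reduces to a constant number of singular value decompositions, and can be computed with backward error $\eta$ in time $n^4\,\mathrm{polylog}(n/\eta)$; see also \cite{Sutton}. Backward error $\eta$ means that the computed factors represent exact unitaries or isometries whose product is within $\eta$ of the intended matrix. The proof allows any choice of factors, so they need not depend continuously on that matrix.

By the triangle inequality, the output and the vector entering each sub-mesh are then within $O(S\eta)\norm\xi$ of the vectors used in the proof. The load of a mesh is a quadratic form of norm at most its size, so the expected load changes by at most $S^{O(1)}\eta\norm\xi^2$. Taking $\eta$ to be a small inverse polynomial in $n$ makes both effects negligible. The next proof leaves room for them.

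\subsection{Block encodings from meshes}

A circuit \emph{block-encodes} a matrix $X$ if, on input $\ket0\otimes\xi$, the part of its output with first register $\ket0$ is $\ket0\otimes X\xi$. We call this the \emph{flagged} part. Given block encodings of several matrices, one block-encodes a convex combination of them by preparing a control register, applying the selected circuit, and undoing the preparation \cite{GSLW}.

\begin{lem}\label{lem:block}
Let $\kappa$, $K$ and $n$ be as in Lemma \ref{lem:mesh}, and let $A$ be an $n\times n$ matrix with $\norm A\le\lambda$. A table can be built in time $\tO(n^{K/\kappa+10})$ such that, with probability at least $1-\gamma$, a circuit reading it and running in time $\tO(n^{\tau_\kappa})$ block-encodes a matrix within $\epsilon$ of $A/(2\lambda)$. Here $\tO$ also hides powers of $\log(1/\epsilon)$.
\end{lem}

\begin{proof}
\emph{Step 1: turning load into time.} This is the construction of \cite[Theorem 3.2]{BJY}. Take a mesh of size at most $S$ realizing a unitary $U$, and cut each mode at its gates into \emph{wires}. There are $O(S)$ wires. Let $\mathcal H$ be spanned by the first wires of the modes, and $\mathcal L$ by all other wires.

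Define an operator $\mathsf S$ on $\mathcal H\oplus\mathcal L$ as follows. It maps the wires entering each gate to the wires leaving it, according to that gate. It maps the last wires bijectively to the first wires, sending the output modes in order to the input modes. Then $\mathsf S$ is unitary. Up to permutations it is block diagonal with blocks of size at most two, so it can be applied with $O(1)$ table lookups in time $\tO(1)$.

Run the mesh on $\xi$, and let $v\in\mathcal L$ list the amplitudes carried by the wires that leave gates. By construction,
\[
\mathsf S(\xi\oplus v)=U\xi\oplus v,
\]
and $\norm v^2$ is the load on $\xi$.

For an integer $D$, consider the space $(\CC^D\otimes\mathcal H)\oplus\mathcal L$. Let $\mathsf S_t$ act as $\mathsf S$ on $(\ket t\otimes\mathcal H)\oplus\mathcal L$, and as the identity on its orthogonal complement. Put $\mathsf G=\mathsf S_D\cdots\mathsf S_1$ and $J\xi=D^{-1/2}\sum_t\ket t\otimes\xi$. Applying the last identity $D$ times gives
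\[
\mathsf G\bigl(J\xi\oplus D^{-1/2}v\bigr)=JU\xi\oplus D^{-1/2}v .
\]
Thus $X=J^\dagger\mathsf GJ$ has norm at most one and satisfies $\norm{X\xi-U\xi}\le\norm v/\sqrt D$. It is block-encoded in time $\tO(D)$, and it can be computed classically in time $\tO(nDS)$.

Sample the mesh from Lemma \ref{lem:mesh}, and take $D=\lceil25(2K+2)n^{\tau_\kappa}\rceil$. Jensen's inequality gives $\EE\norm{X\xi-U\xi}\le\norm\xi/5$ for every $\xi$. Hence $\norm{\EE X-U}\le1/5$.

\emph{Step 2: constant error.} Any matrix $C$ with $\norm C\le1$ has a singular value decomposition $P\cos\Theta\,Q$, so it is the average of the two unitaries $Pe^{\pm i\Theta}Q$. Choose the sign at random and apply Step 1. The resulting $X$ satisfies $\norm{\EE X-C}\le1/5$. By \eqref{eq:bern}, the average $\overline X$ of $O(\log(n/\gamma'))$ independent samples is within $1/5$ of $\EE X$, except with probability $\gamma'$. In that case $\norm{\overline X-C}\le 2/5$, and the bound $1/2$ holds after allowing for finite precision.

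\emph{Step 3: small error.} Put $C_0=A/\lambda$. Given $C_k$, obtain $\overline X_k$ from Step 2, compute it classically, and set $C_{k+1}=2(C_k-\overline X_k)$. Repeat this $q=\lceil\log_2(1/\epsilon)\rceil$ times, with $\gamma'=\gamma/q$. With probability at least $1-\gamma$, every $C_k$ has norm at most one, and
\[
\Bigl\|\frac A{2\lambda}-\sum_{k=0}^{q-1}2^{-k-1}\overline X_k\Bigr\|=2^{-q-1}\norm{C_q}\le\frac\epsilon2 .
\]
The sum is a convex combination of the zero matrix and $\tO(1)$ matrices from Step 1. It is therefore block-encoded in time $\tO(D)$. Computing the $\overline X_k$ and implementing the gates to $\tO(1)$ bits adds error at most $\epsilon/2$. The table lists the gates and wiring of these meshes. Building it takes time $\tO(S(n^4+nD))$, which is within the stated bound.
\end{proof}

\subsection{Reading out an integer vector}

\begin{lem}\label{lem:read}
Let $A$ be an $n\times n$ integer matrix with $\norm A\le\lambda$, let $x\ne0$ be an integer vector, and put $\Gamma=2\lambda\norm x$. Suppose that a matrix within $1/(100\Gamma)$ of $A/(2\lambda)$ is block-encoded in time $T_A\ge1$. Then $y=Ax$ can be computed exactly, with probability at least $1-\gamma$, in time $\tO\bigl((n+\Gamma\sqrt n)\,T_A\bigr)$.
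\end{lem}

\begin{proof}
We maintain a classical vector $z$ and a number $\rho$ with $\norm{y-z}_\infty\le\rho$. Initially $z=0$ and $\rho=\Gamma$. Each round halves $\rho$. Once $\rho<1/2$, rounding $z$ gives $y$.

Consider a round with $\rho\ge1/2$. Add a reference coordinate numbered $0$, and define vectors in $\mathbb R^{n+1}$ by
\[
s=(2\rho,\ 2\rho-z_1,\dots,2\rho-z_n),\qquad e=(0,y)+s .
\]
The vector $s$ is known, and we store it in qRAM. We have $e_0=2\rho$ and $\rho\le e_j\le3\rho$ for all $j$.

Applying the block encoding to $x/\norm x$ gives the flagged part $\hat y/\Gamma$, where $\norm{\hat y-y}\le1/100\le\rho/50$. Combine this circuit with the preparation of $s/\norm s$, with weights proportional to $\Gamma$ and $\norm s$. The flagged part of the result is
\[
\frac{\hat e}{\Gamma+\norm s},\qquad\text{where }\hat e=(0,\hat y)+s .
\]
Every $|\hat e_j|$ lies between $0.98\rho$ and $3.02\rho$. Also $\norm s\le\norm e+\norm y\le3\rho\sqrt{n+1}+\Gamma/2$. Amplitude amplification \cite{BHMT} therefore yields an index $j$ with probability $|\hat e_j|^2/\norm{\hat e}^2$, using
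\[
\tO\Bigl(\frac{\Gamma+\norm s}{\norm{\hat e}}\Bigr)=\tO\Bigl(1+\frac{\Gamma}{\rho\sqrt n}\Bigr)
\]
calls to the circuit and its inverse.

Each index has probability $\Omega(1/n)$. By the Chernoff bound, after $\tO(n)$ samples every count $k_j$ is within a factor $1\pm1/10$ of its mean, with the required probability. Since $\hat e_0=2\rho$, the estimate $\tilde e_j=2\rho\sqrt{k_j/k_0}$ satisfies
\[
\sqrt{9/11}\le\tilde e_j/|\hat e_j|\le\sqrt{11/9},
\qquad\text{so}\qquad
|\tilde e_j-e_j|\le0.11\cdot3.02\rho+0.02\rho<0.4\rho .
\]
As $y_j=z_j+e_j-2\rho$, replacing $z_j$ by $z_j+\tilde e_j-2\rho$ lets us halve $\rho$, with room for rounding errors. There are $O(\log(2+\Gamma))$ rounds, and each makes $\tO(n+\Gamma\sqrt n)$ calls.
\end{proof}

\subsection{Removing the dependence on norms}

A dense matrix with bounded entries can have norm of order $n$, in which case Lemma \ref{lem:read} gives no saving. Modular arithmetic lets us replace it by matrices of norm $\tO(\sqrt n)$.

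\begin{proof}[Proof of Proposition \ref{prop:emv}]
Choose $\kappa\ge16$ with $\tau_\kappa\le\tau$.

First we make the degrees uniform. Split every row with more than $d$ nonzero entries into as few rows as possible with at most $d$ each. The outputs of these rows will be added. Split the columns in the same way, repeating the corresponding entries of $x$. The new matrix has at most $2n$ rows and columns, each with at most $d$ nonzero entries. Pad it with zeros so that its dimension is a power of $K$. This changes $n$ by a constant factor, and we keep the names $W$ and $n$.

The entries of $Wx$ have $O(w+\log n)$ bits. By the Chinese remainder theorem, it suffices to find them modulo each of the first $O(w+\log n)$ primes. Each of these primes $p$ is $\tO(1)$.

Fix $p$, and let $r_{jk}\in\{0,\dots,p-1\}$ be the residue of $W_{jk}$. Independently for all $j,k$, set
\[
A_{jk}=\begin{cases}r_{jk}-p&\text{with probability }r_{jk}/p,\\ r_{jk}&\text{otherwise.}\end{cases}
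\]
Then $A\equiv W\pmod p$. The entries of $A$ have mean zero and absolute value less than $p$, and they vanish wherever $W$ does. Apply \eqref{eq:bern} to the single-entry matrices that sum to $A$, with $b=p$ and $\nu=dp^2$. For $\gamma'\le1/2$ this gives, with probability at least $1-\gamma'$,
\[
\norm A\le\lambda:=4p\sqrt d\,\ln(2n/\gamma')=\tO(\sqrt d).
\]
Build the table of Lemma \ref{lem:block} for $A$, with $\epsilon=1/(200\lambda p\sqrt n)$.

Given $x$, reduce its entries to $\{0,\dots,p-1\}$, so that $\norm x\le p\sqrt n$. If the result is zero, so is $Wx$ modulo $p$. Otherwise Lemma \ref{lem:read} applies with $\Gamma\le2\lambda p\sqrt n=\tO(\sqrt{nd})$. It returns the integer vector $Ax$, which is congruent to $Wx$, in time $\tO(n^{1+\tau}\sqrt d)$.

Dividing $\gamma$ among the primes and the steps above costs only logarithmic factors. The preprocessing exponent is $\sigma=K/\kappa+10$, which equals $4106$ for $\kappa=16$.
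\end{proof}

\subsection{Processing a mini-batch}\label{ss:batch}

We use Coppersmith's theorem \cite{Coppersmith} that the product of a $k\times k^{\alpha}$ matrix and a $k^\alpha\times k$ matrix has exponent $2$ for $\alpha\le0.294$. By the symmetry of tensor rank and the usual recursion, it has the following form. For each $\zeta>0$, a $k\times k$ matrix can be multiplied by a $k\times\lceil k^{1/4}\rceil$ matrix by a bilinear algorithm with $O(k^{2+\zeta})$ operations. The same holds for the product of a $k\times\lceil k^{1/4}\rceil$ matrix and a $\lceil k^{1/4}\rceil\times k$ matrix.

Such an algorithm forms linear combinations of the entries of each factor, multiplies them in pairs, and forms linear combinations of the products. It is a recursion of depth $O(\log k)$ on a fixed identity with rational coefficients. After denominators are cleared, all numbers therefore have $O(w+\log k)$ bits.

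\begin{proof}[Proof of Proposition \ref{prop:batch}]
Put $\beta=\lceil n^{1/12000}\rceil$, $k=\lceil n/\beta\rceil$ and $\zeta=10^{-7}$. We may assume that $n$ is large, so that $k^{1/4}\ge n^{1/5}$. After padding, view $W$ as a $k\times k$ matrix whose entries are $\beta\times\beta$ blocks. View $X$ as a $k\times\lceil k^{1/4}\rceil$ matrix whose entries are vectors of length $\beta$. A bilinear identity remains valid when the product of scalars is replaced by the product of a block and a vector.

The $O(k^{2+\zeta})$ linear combinations of blocks do not depend on $X$. We compute them in advance and build a table for each, using Proposition \ref{prop:emv} with $\tau=0.483$ and $d=\beta$. This takes time
\[
\tO\bigl(k^{2+\zeta}\beta^{4106}\bigr)=\tO(n^{2.35}).
\]
Given $X$, all the linear combinations of vectors take time $\tO(k^{2+\zeta}\beta)$. Each product of a block and a vector takes time $\tO(\beta^{1.983})$. The total is
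\[
\tO\bigl(k^{2+\zeta}\beta^{1.983}\bigr)=\tO\bigl(n^{2+\zeta-0.017/12000}\bigr)=\tO\bigl(n^{2-c}\bigr),
\]
because $0.017/12000>1.4\cdot10^{-6}$. Dividing $\gamma$ among the tables and products again costs only logarithmic factors.
\end{proof}

\end{document}
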